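# The Price of Caution: Tight Regret Lower Bounds for Cautious Optimism in General Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cautious Optimism, due to Soleymani, Piliouras and Farina, controls the learning rate of optimistic FTRL so that each of $n$ players has regret $O(n\Gamma\log T)$ in self-play, where $\Gamma$ depends only on the regularizer. Close relatives of this algorithm now have constant regret in finite games, which suggests that the logarithm comes from the analysis. We show that the bound is tight. For every regularizer that is twice continuously differentiable near an interior minimizer, on at least seven actions, a single smooth convex game forces regret $\Omega(\log T)$, even with two players. For the three best instances of the framework, we match the upper bound $O(n\log^2d\log T)$ in all three parameters. Tuning to the horizon gives exactly $\Theta(\sqrt{\log T})$. The general guarantee is also tight in finite games, as witnessed by a game with thirteen actions and an admissible regularizer. Finally, we determine when the entropic instance escapes the logarithm: its regret is bounded over a smoothness class exactly when the class satisfies a square-Dini condition.

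## 1 Introduction

When every player of a repeated game minimizes regret, the empirical distribution of play approaches the coarse correlated equilibria at a speed set by the largest regret. Learners who face one another can do much better than the adversarial rate $\sqrt T$, because their utilities change gradually and can be predicted [Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015].

Soleymani, Piliouras and Farina [2025], henceforth SPF, gave a general way to exploit this. Their algorithm, COFTRL, lowers a player's learning rate when its regret becomes very negative. For every $\mu$-strongly convex and $\gamma$-intrinsically Lipschitz regularizer, they prove regret $O(n\Gamma\log T)$ with $\Gamma=\gamma/\mu$, in both finite and convex games. We ask how far this guarantee can be improved without changing the algorithm.

There is a good reason to expect an improvement. The logarithm in the analysis pays for the movement of players whose learning rates tend to zero, and these players have negative regret. For the bound to be tight, they must spend their whole movement budget at every time scale. Their increasingly slow motion must also keep surprising some other player. We show that both things can happen in one fixed game.

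### 1.1 Prior Work and Context

Daskalakis et al. [2021] proved the first polylogarithmic regret bound in finite games. Farina et al. [2022] obtained logarithmic regret in convex games with a lifted log-barrier method, which SPF generalized.

Constant regret in finite games was then achieved by Liu et al. [2026] and Abbadi et al. [2026], who combine lifting with higher-order predictions. Soleymani and Piliouras [2026] and Ha and Luo [2026] reached $O(\sqrt n\log d)$. The last of these algorithms is Optimistic Hedge with a different cautious learning rate. All four works modify the dynamics.

The closest lower bound is due to Dagan et al. [2026]. They show that Optimistic Hedge with a *fixed* learning rate can have regret exponential in the size of a game with at least three players. We borrow their idea of an observer who is hurt by rapidly oscillating utilities. Their oscillation persists, however, and the path-length bound of COFTRL excludes persistent oscillation. Tsuchiya [2026] proves an $\Omega(\log d)$ lower bound for all deterministic dynamics. We know of no earlier lower bound that grows with $T$ for COFTRL with a bounded regularizer.

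| Setting | SPF | This paper |
|---|---|---|
| Convex games; entropy, $\ell_{p^*}$ or $q^*$-Tsallis | $O(n\log^2d\log T)$ | $\Omega(n\log^2d\log T)$ |
| Convex games; Euclidean | $O(nd\log T)$ | $\Omega(nd\log T)$ |
| Finite games; worst admissible regularizer | $O(n\Gamma\log T)$ | $\Omega(n\Gamma\log T)$ |
| Finite games; entropy | $O(n\log^2d\log T)$ | $O(n\log^2d)$ |

*Table 1. Individual regret of COFTRL with $n$ players and $d$ actions, for parameters of the order prescribed by SPF. Each lower bound holds in one game for all large $T$.*

### 1.2 Contributions and Techniques

Our main results are lower bounds for convex games (Theorem 3.2) and finite games (Theorem 5.1). We complement them with an upper bound for the entropic instance COMWU, which matches the lower bound across a whole scale of smoothness classes (Theorem 6.1).

The construction has three ingredients. First, for small utilities, the cautious learning rate stays above a constant multiple of the AdaGrad rate [Duchi et al., 2011]. Second, this lets us turn a learner into a *clock*: its strategy in round $t$ is at distance $\Omega(t^{-1/2})$ from its strategy in every other round. A Lipschitz game can then read the time and hand an observer any prescribed utility of size $t^{-1/2}$. Third, we use these utilities both to make the observer lose $\Omega(1/t)$ per round on average and to make its strategy drive the clock.

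The game is fitted to the trajectory with disjoint bump functions, a classical device in the spirit of Whitney [1934]. In finite games, we move the bumps into the regularizer.

### 1.3 Organization of the Paper

Section 2 fixes notation. Section 3 states the lower bound for convex games, and Section 4 develops it in four steps. Section 5 treats finite games, and Section 6 treats COMWU. Complete proofs are in the appendix.

## 2 Games and Learning Dynamics

Each of $n\ge2$ players chooses $x_i\in\Delta^d$ and observes $\nu_i(x)\in[-1,1]^d$, the gradient of a utility that is concave in $x_i$. The game is *$L$-smooth* if
$$\|\nu_i(x')-\nu_i(x)\|_\infty\le L\sum_j h_j,\qquad h_j:=\|x'_j-x_j\|_1 .$$
Finite games with payoffs in $[-1,1]$ are $1$-smooth. Dropping the player index, the regret is $\mathrm{Reg}^T=\max_x\sum_{t\le T}\langle\nu^t,x-x^t\rangle$. In all our examples, each utility is linear in the player's own strategy, so this is the true regret.

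We also need a finer scale of smoothness. A *modulus* is a nondecreasing $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $s^{-1/3}\omega(s)$ is nonincreasing.

**Definition 2.1.** An $L$-smooth game is *$(L,\omega)$-smooth* if, for every $i$ and $x$, there is a linear map $J$ with $\|Jv\|_\infty\le L\sum_j\|v_j\|_1$ such that, for all $x'$,
$$\|\nu_i(x')-\nu_i(x)-J(x'-x)\|_\infty\le L\sum_jh_j\,\omega(h_j).$$

Taking $J=0$ shows that $\omega\equiv1$ gives all $L$-smooth games.

Let $\psi$ be $\mu$-strongly convex on $\Delta^d$ in the $\ell_1$ norm, with $\min\psi=0$. SPF call it *$\gamma$-intrinsically Lipschitz* ($\gamma$-IL) if $|\psi(x')-\psi(x)|^2\le\gamma D_\psi(x'\|x)$. Put $Q(z)=\arg\max_x\{\langle z,x\rangle-\psi(x)\}$ and $x^\circ=Q(0)$. Strong convexity gives
$$\langle z-z',Q(z)-Q(z')\rangle\ge\mu\|Q(z)-Q(z')\|_1^2,\qquad \|Q(z)-Q(z')\|_1\le\|z-z'\|_\infty/\mu. \tag{2.1}$$

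For any sequence $(v^t)_{t\ge1}$, set $v^0=0$ and $\hat v^t=v^{t-1}+\sum_{s<t}v^s$. Let $u^t=\nu^t-\langle\nu^t,x^t\rangle\mathbf 1$ and $r^t=\hat u^t$. COFTRL with parameters $\alpha,\eta>0$ takes $(\lambda^t,x^t)$ to be the maximizer, at $r=r^t$, in
$$\Phi(r):=\max_{\lambda\in(0,\eta],\ x\in\Delta^d}\{\alpha\log(\lambda/\eta)+\lambda\langle r,x\rangle-\psi(x)\}. \tag{2.2}$$
In particular, $x^t=Q(\lambda^t\hat\nu^t)$. All players use the same $\psi,\alpha,\eta$.

For $nL\ge1$, SPF prescribe $\alpha=\Theta(\gamma)$ and $\eta=\Theta(\mu/(nL))$ and obtain regret $O(nL\Gamma\log T)$ (their Theorems 5.8 and 10.3). Their adversarial safeguard is never triggered in this setting, so we omit it.

Throughout, $|\cdot|$ is the Euclidean norm. The symbols $c$, $C$ and $\lesssim$ refer to positive absolute constants.

## 3 The Lower Bound for Convex Games

### 3.1 Responsive Regularizers

We need the learner to react to small utilities in six directions.

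**Definition 3.1.** The regularizer $\psi$ is *$(\beta,\bar\rho)$-responsive* if there is a linear map $E:\mathbb R^6\to\mathbb R^d$ with $\|Ez\|_\infty\le|z|$ such that $q(z):=E^\top(Q(Ez)-x^\circ)$ satisfies
$$\langle q(z)-q(z'),z-z'\rangle\ge|z-z'|^2/\beta\qquad\text{whenever }|z|,|z'|\le\bar\rho .$$
We call $E^\top(x-x^\circ)$ the *position* of the strategy $x$.

Suppose that $d\ge7$ and $\psi$ is $C^2$ near an interior minimizer. If its Hessian there is at most $K$ times the identity on the tangent space, then $\psi$ is responsive with $\beta=O(K/d)$. This gives $\beta=O(\mu)$ for negative entropy, for $\frac12\|x\|_p^2$ with $1<p\le2$, and for Tsallis entropy with exponent $q^*=1-1/\log d$ (Appendix A).

### 3.2 Regret Lower Bounds

Define
$$I_\omega(T):=\int_1^T\omega(\eta/t)^2\,\frac{dt}t ,$$
which equals $\log T$ for $\omega\equiv1$. Let $M$ be the largest of $n$, $1/\bar\rho$, and the numbers $L,\alpha,\eta,\mu,\beta$ and their reciprocals.

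**Theorem 3.2 (Lower bound for COFTRL).** *Let $\psi$ be $\mu$-strongly convex and $(\beta,\bar\rho)$-responsive. For all $n\ge2$, all $L,\alpha,\eta>0$ and every modulus $\omega$, there are an $(L,\omega)$-smooth game and a time $T_0\le M^C$ such that, for all $T\ge T_0$,*
$$\mathrm{Reg}_1^T\ \ge\ c\Big(\frac\mu\beta\Big)^4\,\frac{\eta\,n^2L^2\alpha}{\mu^2}\,\big(I_\omega(T)-I_\omega(T_0)\big)-1 .$$

With $\omega\equiv1$, $\beta=O(\mu)$ and the prescribed parameters, the bound is $\Omega(nL\Gamma\log T)$. This proves the first two rows of Table 1. For $\omega\equiv1$, the game is only Lipschitz in the opponents' strategies. For any given horizon, a truncation makes it $C^\infty$ and preserves the bound up to that horizon.

A smaller cap $\eta$ reduces the coefficient of the logarithm, but it makes the first rounds more expensive. The next result identifies the best tradeoff.

**Corollary 3.3 (Optimal tuning).** *Fix $n$, $L$ and a responsive, $\mu$-strongly convex, $\gamma$-IL regularizer. Allow $\eta\le\mu$ and $\alpha\ge4\gamma+\mu$ to depend on $T$. The best achievable worst-case regret over $L$-smooth games is $\Theta(\sqrt{\log T})$.*

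## 4 Analysis of the Construction

Player 1 is the observer, and the other players are identical clocks. We first design their utility sequences and then a game that generates them.

The symbols $\lesssim_*$ and $O_*$ hide a factor $M^C$. We fix an integer $N=\lceil M^{C'}\rceil$, where the absolute constant $C'$ is chosen last. Each of the finitely many errors of size $O_*(N^{-1/4})$ below is then as small as required.

### 4.1 Step I: A Floor for the Learning Rate

We first limit how much a cautious learner can slow down.

**Lemma 4.1.** *Let $c_0=1/25$. Suppose that $\eta\|\nu^t\|_\infty$ and $\eta\|\hat\nu^t\|_\infty$ are at most $c_0\sqrt{\alpha\mu}$ for all $t$. Then*
$$\lambda^t\ge\min\Big\{\eta,\ c_0\sqrt{\alpha\mu}\,\Big(\sum_{s<t}\|\nu^s\|_\infty^2\Big)^{-1/2}\Big\}.$$

### 4.2 Step II: A Clock That Survives Pacing

For real $t\ge0$, put
$$\theta(t)=(N^3+t)^{1/3},\qquad R=(N/\theta)^{1/4},\qquad\delta=R/\theta,$$
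$$\zeta=R\,\big(e^{\mathrm i\theta^2},e^{\mathrm i\theta}\big)\in\mathbb C^2,\qquad H(t)=\tanh(t/N),\qquad P=H\cdot(\zeta,1,0)\in\mathbb R^6 .$$
The radius and the two angles act as the hour, minute and second hands. The learner will multiply $P(t)$ by a learning rate that we do not know exactly. The fifth coordinate records that multiplier, so the time remains readable.

**Lemma 4.2.** *We have $|P'|\lesssim\delta$ and $|P''|\lesssim\delta/\theta$. Moreover, let $\ell_t\in[R(t),1]$, with $\ell_t=1$ whenever $\theta(t)\le2N$. Then, for all distinct integers $t\ge1$ and $s\ge0$,*
$$|\ell_tP(t)-\ell_sP(s)|\gtrsim\ell_t\,\delta(t).$$

For small absolute constants $c_1,c_2$, define
$$A=\frac{c_1}\eta\sqrt{\frac{\alpha\mu}N},\qquad \rho_t=\frac{c_2}\beta\sqrt{\frac{\alpha\mu}{N^3+t}},$$
$$p^1=p^2=\tfrac12AP(2),\qquad p^t=A\big(P(t)-P(t-1)\big)\quad(t\ge3).$$

**Proposition 4.3.** *Let $\xi^t$ be the positions of a COFTRL learner that receives $\nu^t=Ep^t$. The closed balls with centers $\xi^t$ and radii $\rho_t$, for $t\ge2$, are pairwise disjoint and avoid $\xi^1=0$. In addition, for all $t\ge1$,*
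$$\eta|\hat p^t|\le\bar\rho,\qquad|p^t|\lesssim_*\theta(t)^{-5/4},\qquad|p^{t+1}-p^t|\lesssim_*\theta(t)^{-9/4}.$$

### 4.3 Step III: Steering the Observer

Let $\varepsilon$ be a small absolute constant, let $\Pi$ erase the sixth coordinate, and put
$$L_0=\min\{L,1/4\},\qquad B_t=\varepsilon(n-1)L\,\rho_t\,\omega(\rho_t).$$
The clocks can deliver any utility of size $B_t$ in round $t$. We use five coordinates to make the observer track $p^t$, and the sixth to make it oscillate.

**Proposition 4.4.** *There are vectors $g^t\in\mathbb R^6$ with $g^1=0$, $|g^t|\le B_t$ and $\eta|\hat g^t|\le\bar\rho$ for which the following holds. A COFTRL learner that receives $\nu^t=Eg^t$ has positions $y^t$ with $\Pi y^t=(p^t-p^1)/L_0$, and*
$$\mathrm{Reg}^T\ge\frac{\eta\mu}{216\,\beta^2}\sum_{t=3}^TB_t^2-1\qquad\text{for all }T.$$

### 4.4 Step IV: Closing the Loop

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, and set
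$$G(\xi)=\frac1{n-1}\sum_{t\ge2}g^t\,\chi\big(|\xi-\xi^t|/\rho_t\big).$$
Player $i$ has utility $\langle x_i,\nu_i(x)\rangle$, where
$$\nu_1(x)=\sum_{j\ge2}E\,G\big(E^\top(x_j-x^\circ)\big),\qquad\nu_j(x)=E\big(p^1+L_0\,\Pi E^\top(x_1-x^\circ)\big)\quad(j\ge2). \tag{4.1}$$
Self-play in this game reproduces Steps II and III. Since $B_t^2$ is proportional to $\omega(\rho_t)^2/(N^3+t)$, Theorem 3.2 follows by summation. Appendix B proves all four steps.

## 5 Extension to Finite Games

Multilinear payoffs cannot compute $G$, but an admissible regularizer can. We give each clock six extra actions that always pay zero. The regularizer is shaped so that the probabilities of these actions display the signal intended for the observer.

**Theorem 5.1.** *There is an absolute constant $\gamma_0$ with the following property. For all $n\ge2$ and $\alpha,\eta>0$, there exist*

- *a finite $n$-player game with thirteen actions per player and payoffs in $[-1,1]$, and*
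- *a $\gamma_0$-IL, $\frac1{96}$-strongly convex regularizer with Lipschitz gradient,*

*such that COFTRL self-play satisfies*
$$\mathrm{Reg}_1^T\ge c\,\eta\,n^2\alpha\log(T/T_0)-1$$
*for all $T\ge T_0$, where $T_0\le\max\{n,\alpha^{\pm1},\eta^{\pm1}\}^C$.*

Thus, for every $\gamma\ge\gamma_0$, the prescribed parameters give regret $\Omega(n\Gamma\log T)$ over the class of $\gamma$-IL, $\frac1{96}$-strongly convex regularizers. The regularizer in the theorem depends on $n,\alpha,\eta$, but not on $T$. The next section shows that it cannot be replaced by entropy.

## 6 A Sharp Threshold for COMWU

**Theorem 6.1.** *Let $\psi$ be negative entropy, $d\ge2$, $nL\ge1$, $\alpha\ge C\log^2d$ and $\eta\le c/(nL)$. In every $(L,\omega)$-smooth game, for all $i$ and $T$,*
$$\mathrm{Reg}_i^T\lesssim\frac\alpha\eta+\eta\,n^2L^2\alpha\,I_\omega(T).$$

The proof, in Appendix D, combines a path length weighted by the learning rate with second differences. Ha and Luo [2026] used this scheme for their algorithm in finite games. The use of higher differences goes back to Daskalakis et al. [2021], and square-root coordinates appear in Soleymani and Piliouras [2026]. Here we handle the implicit rate (2.2) and a general weight, which produces the integral $I_\omega$.

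**Corollary 6.2.** *Run COMWU with $\alpha=C\log^2d$ and $\eta=c/(nL)$, where $nL\ge1$.*

1. *For $d\ge7$, regret is bounded in every $(L,\omega)$-smooth game if and only if*
$$\int_0^1\omega(s)^2\,\frac{ds}s<\infty .$$
*If the integral diverges, the worst-case regret is $\Theta(nL\log^2d\cdot I_\omega(T))$ for all large $T$.*
2. *With $L=4$, regret is $O(n\log^2d)$ in every finite game, uniformly in $T$.*

For example, take $\omega(s)=(1+\frac13\log\frac1s)^{-a}$ for $s\le1$, with $0\le a\le1$. The regret grows as $(\log T)^{1-2a}$ for $a<\frac12$, grows as $\log\log T$ for $a=\frac12$, and is bounded for $a>\frac12$.

## 7 Conclusion

The guarantee $O(n\Gamma\log T)$ is the true worst case of Cautious Optimism, in convex games and in finite games. Removing the logarithm requires different dynamics or more regularity than the framework assumes, and for COMWU we have identified exactly how much. Our lower bounds concern COFTRL and do not apply to all uncoupled dynamics. It would be interesting to find the analogue of Corollary 6.2 for regularizers in finite games, and in particular to decide the Euclidean case.

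# Appendix

## A Background

**The learning rate.** Maximizing (2.2) in $\lambda$ with $x$ fixed shows that the maximizer satisfies
$$1/\lambda=\max\{1/\eta,\ -\langle r,x\rangle/\alpha\}. \tag{A.1}$$
Hence $\lambda\langle r,x\rangle\ge-\alpha$, with equality if $\lambda<\eta$. If $\psi(x)\le\alpha$, it follows that
$$\Phi(r)\ge\alpha\log(\lambda/\eta)-2\alpha,\qquad\text{and}\qquad\Phi(r)\le\alpha\log(\lambda/\eta)-\alpha\ \text{ when }\lambda<\eta. \tag{A.2}$$

After maximizing over $x$, the objective has derivative $\alpha/\lambda+\langle r^t,Q(\lambda r^t)\rangle$ in $\lambda$. By (2.1), the second term is $\|\hat\nu^t\|_\infty^2/\mu$-Lipschitz. So if $\eta\|\hat\nu^t\|_\infty<\sqrt{\alpha\mu}$, the derivative is strictly decreasing, the maximizer is unique, and
$$\lambda^t=\eta\iff\langle r^t,Q(\eta r^t)\rangle\ge-\alpha/\eta. \tag{A.3}$$
This smallness condition holds throughout our constructions.

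**Inverting $q$.** By duality, $|E^\top v|\le\|v\|_1$. Definition 3.1 and (2.1) therefore give, on the ball of radius $\bar\rho$,
$$|z-z'|\le\beta|q(z)-q(z')|,\qquad\langle z-z',q(z)-q(z')\rangle\ge\mu|q(z)-q(z')|^2. \tag{A.4}$$
Every $y$ with $|y|<\bar\rho/\beta$ has a preimage in this ball. Indeed, $q-y$ is the gradient of a convex function, and $\langle q(z)-y,z\rangle>0$ on the boundary. The minimizer over the ball is therefore interior.

**Examples.** Split the actions into seven blocks, each of size at least $\lfloor d/7\rfloor$. Let the columns of $E$ be the indicators of the first six blocks. Under the $C^2$ hypothesis of Section 3.1, the inverse function theorem shows that $q$ is $C^1$ near $0$, with
$$\langle z,Dq(0)z\rangle\ge\frac1K\min_{a\in\mathbb R}|Ez-a\mathbf 1|^2\ge\frac{\lfloor d/7\rfloor}{7K}|z|^2 .$$
By continuity, $\beta=O(K/d)$ works for some $\bar\rho>0$. The values of $K$ at the uniform distribution, and the values of $\mu$ used by SPF, are as follows.

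| Regularizer | $K$ | $\mu$ |
|---|---|---|
| Negative entropy | $d$ | $1$ |
| Squared $\ell_p$ norm | $(p-1)d^{2/p-1}$ | $(p-1)d^{2/p-2}$ |
| $q^*$-Tsallis entropy | $q^*d^{2-q^*}=e\,q^*d$ | $q^*$ |

In each case $K/d=O(\mu)$.

## B Proofs for Sections 3 and 4

### B.1 Proof of Lemma 4.1

Put $S=\sup_t\|\hat\nu^t\|_\infty$, $a_t=\|\nu^t\|_\infty+\|\nu^{t-1}\|_\infty$ with $a_0=0$, and $D_t=\|x^{t+1}-x^t\|_1$. By (2.1), every iterate lies within $\eta S/\mu$ of $x^\circ$.

We first bound $D_t$. We have
$$\langle r^{t+1},x^{t+1}\rangle-\langle r^t,x^t\rangle=2\langle\nu^t,x^{t+1}-x^t\rangle-\langle\nu^{t-1},x^{t+1}-x^{t-1}\rangle+\langle\hat\nu^t,x^{t+1}-x^t\rangle .$$
So (A.1) gives $\alpha|1/\lambda^{t+1}-1/\lambda^t|\le4a_t\eta S/\mu+SD_t$. Using (2.1) and $\eta^2S^2\le c_0^2\alpha\mu$,
$$\mu D_t\le2\lambda^{t+1}a_t+|\lambda^{t+1}-\lambda^t|S\le(2+4c_0^2)\lambda^{t+1}a_t+c_0^2\mu D_t .$$
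Thus $D_t\le3\lambda^{t+1}a_t/\mu$.

Using $(\lambda^t,x^t)$ as a candidate in the maximum that defines $\Phi(r^{t+1})$, we get
$$\Phi(r^{t+1})-\Phi(r^t)\ge-\lambda^t\langle\nu^{t-1},x^t-x^{t-1}\rangle\ge-3(\lambda^t)^2a_{t-1}^2/\mu .$$
Let $V_t=\exp(-2\Phi(r^t)/\alpha)$, so that $V_1=1$. Since $\psi(x^t)\le\lambda^t\langle\hat\nu^t,x^t-x^\circ\rangle\le\alpha$, (A.2) gives $(\lambda^t)^2V_t\le e^4\eta^2$. The inequality $e^v\le1+2v$ on $[0,1]$ now yields
$$V_{t+1}\le V_t\exp\Big(\frac{6(\lambda^t)^2a_{t-1}^2}{\alpha\mu}\Big)\le V_t+\frac{12e^4\eta^2a_{t-1}^2}{\alpha\mu}.$$
If $\lambda^t<\eta$, then (A.2) also gives $V_t\ge e^2(\eta/\lambda^t)^2$. Hence
$$(e^2-1)(\eta/\lambda^t)^2\le V_t-1\le\frac{48e^4\eta^2}{\alpha\mu}\sum_{s<t}\|\nu^s\|_\infty^2 .$$
The claim follows because $48e^4/(e^2-1)<25^2$. ∎

### B.2 Proof of Lemma 4.2

Since $\theta'=1/(3\theta^2)$, we have $|\zeta'|\lesssim\delta$ and $|\zeta''|\lesssim\delta/\theta$. Also,
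$$NH'+N^2|H''|\lesssim e^{-2t/N}\le(N/\theta)^6 .$$
The product rule gives the bounds on $P'$ and $P''$.

Next we show that, for distinct integers $s,t\ge0$,
$$|\zeta(s)-\zeta(t)|\gtrsim\delta(t). \tag{B.1}$$
Suppose the distance is at most $\epsilon\,\delta(t)$ for a small absolute constant $\epsilon$. Write $\theta=\theta(t)$ and $\vartheta=\theta(s)$. Comparing radii gives $|(\theta/\vartheta)^{1/4}-1|\le\epsilon/\theta$. Consequently $|\vartheta-\theta|\le C\epsilon$, and
$$|e^{\mathrm i\vartheta^k}-e^{\mathrm i\theta^k}|\le2\epsilon/\theta\qquad(k=1,2).$$
The case $k=1$ improves the first estimate to $|\vartheta-\theta|\le\pi\epsilon/\theta$, so $|\vartheta^2-\theta^2|\le C\epsilon$. The case $k=2$ improves this to $|\vartheta^2-\theta^2|\le\pi\epsilon/\theta$. Then $|s-t|=|\vartheta^3-\theta^3|\le C\epsilon<1$, a contradiction.

Now let $D=|\ell_tP(t)-\ell_sP(s)|$. The fifth coordinate gives $|\ell_tH(t)-\ell_sH(s)|\le D$. As $|\zeta|\le\sqrt2$, the first four coordinates then give
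$$\ell_tH(t)\,|\zeta(t)-\zeta(s)|\le3D. \tag{B.2}$$
There are three cases. In the last two we use $\delta(t)\le1/N$.

- If $t\ge N$, then $H(t)\ge\tanh1$, and (B.1) and (B.2) finish the proof.
- If $t<N$ and $\theta(s)\le2N$, then $\ell_s=\ell_t=1$. Concavity of $H$ gives $D\ge H(t+1)-H(t)\gtrsim1/N$.
- If $t<N$ and $\theta(s)>2N$, then $R(t)-R(s)\ge2^{-1/12}-2^{-1/4}$ and $H(t)\gtrsim1/N$. Apply (B.2). ∎

### B.3 Proof of Proposition 4.3

Each $p^t/A$ is an average of $P'$ over an interval within distance $2$ of $t$. Therefore
$$|p^t|\lesssim A\delta(t),\qquad|p^{t+1}-p^t|\lesssim A\delta(t)/\theta(t),$$
which gives the two decay estimates. For $t\ge2$,
$$\hat p^t=AP(t)-(p^t-p^{t-1})=A\big(P(t)+O(\delta(t)/N)\big). \tag{B.3}$$
Thus $\eta|p^t|$ and $\eta|\hat p^t|$ are $O(\sqrt{\alpha\mu/N})$. So $\eta|\hat p^t|\le\bar\rho$, and Lemma 4.1 applies. Moreover,
$$\sum_{s<t}|p^s|^2\lesssim A^2\int_0^t\delta^2\le6A^2\sqrt{N\theta(t)} .$$
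For small $c_1$, Lemma 4.1 therefore gives $\ell_t:=\lambda^t/\eta\ge\min\{1,2R(t)\}$. With $\ell_0=1$, these numbers satisfy the hypothesis of Lemma 4.2.

Let $z^t=\lambda^t\hat p^t$, so that $\xi^t=q(z^t)$ and $z^1=0=P(0)$. For distinct $s,t\ge2$, apply Lemma 4.2 in both orders. The resulting bound absorbs both errors from (B.3), so
$$|z^t-z^s|\gtrsim\eta A\max\{\ell_t\delta(t),\ell_s\delta(s)\}.$$
Comparison with $P(0)$ gives $|z^t|\gtrsim\eta A\ell_t\delta(t)$ in the same way. Finally,
$$\eta A\,\ell_t\delta(t)\ge\eta A\,R(t)^2/\theta(t)=c_1\sqrt{\alpha\mu/(N^3+t)} .$$
For small $c_2$, the claim about the balls follows from (A.4). ∎

### B.4 Proof of Proposition 4.4

**The utilities.** Let $b_1=b_2=0$ and $b_t=\eta B_t/(6\beta)$ for $t\ge3$. With $\mathbf e_6$ the sixth unit vector, define the target positions
$$y^t=(p^t-p^1)/L_0+(-1)^tb_t\,\mathbf e_6 .$$
They have norm $O_*(N^{-5/4})$, so $w^t=q^{-1}(y^t)$ exists and satisfies the same bound. Note that $w^1=w^2=0$. Define $g^t$ by
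$$2g^t-g^{t-1}=(w^{t+1}-w^t)/\eta,\qquad g^0=0. \tag{B.4}$$
Then $g^1=0$ and $\eta\hat g^t=w^t$.

Since $\omega(s)\ge s^{1/3}$ for $s\le1$, we have $\theta(t)^{-2}\lesssim_*B_t$. The increments of $p^t$ are smaller by a factor $O_*(N^{-1/4})$. Hence $|y^{t+1}-y^t|\le\eta B_t/(2\beta)$, and (A.4) gives $|2g^t-g^{t-1}|\le B_t/2$. The properties of a modulus imply
$$1\le B_{t-1}/B_t\le(\rho_{t-1}/\rho_t)^2=1+O(\theta(t)^{-3}). \tag{B.5}$$
In particular $B_{t-1}\le\frac32B_t$, and induction gives $|g^t|\le B_t$.

**The payoff along the targets.** Put $f^t=g^t+g^{t-1}$ and $\bar y^t=y^t+p^1/L_0$, so that $|\bar y^t|\lesssim_*\theta(t)^{-5/4}$. From (B.4),
$$2f^t-f^{t-1}=(w^{t+1}-w^{t-1})/\eta,\qquad3g^t=(w^{t+1}-w^t)/\eta+f^t. \tag{B.6}$$
By (B.5) and Proposition 4.3, $|y^{t+1}-y^{t-1}|\lesssim_*\theta(t)^{-9/4}$ for $t\ge4$. For $t\le3$, this difference is $O_*(N^{-5/4})$. Solve the first recursion in (B.6) as a geometric sum. Since $\theta$ is increasing,
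$$\sum_t\theta(t)^{-5/4}|f^t|\le\frac\beta\eta\sum_t\theta(t)^{-5/4}|y^{t+1}-y^{t-1}|\lesssim_*N^{-5/2}+\sum_t\theta(t)^{-7/2}\lesssim N^{-1/2}. \tag{B.7}$$

We now use the identity
$$2\sum_{t\le T}\langle g^t,\bar y^t\rangle=-\sum_{t\le T}\langle g^t,y^{t+1}-y^t\rangle+\sum_{t\le T}\langle f^t,\bar y^t\rangle+\langle g^T,\bar y^{T+1}\rangle .$$
Substitute the second part of (B.6) into the first sum on the right. By (B.7), the terms containing $f^t$ contribute $O_*(N^{-1/2})$, and so does the boundary term. By (A.4),
$$\langle w^{t+1}-w^t,y^{t+1}-y^t\rangle\ge\mu|y^{t+1}-y^t|^2\ge\mu b_t^2 .$$
Replacing $\bar y^t$ by $y^t$ on the left costs only $O_*(N^{-1/2})$, because $\sum_{t\le T}g^t=w^{T+1}/\eta-g^T$. We conclude that, uniformly in $T$,
$$\sum_{t\le T}\langle g^t,y^t\rangle\le-\frac\mu{6\eta}\sum_{t\le T}b_t^2+O_*(N^{-1/2}). \tag{B.8}$$

**The learner follows the targets.** Suppose its position was $y^s$ in every round $s<t$. Then $Q(\eta r^t)=Q(Ew^t)$ has position $y^t$, and (B.8) gives
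$$\langle r^t,Q(\eta r^t)\rangle=\frac{\langle w^t,y^t\rangle}\eta-\sum_{s<t}\langle g^s,y^s\rangle-\langle g^{t-1},y^{t-1}\rangle\ge-O_*(N^{-1/2})\ge-\frac\alpha\eta .$$
By (A.3), $\lambda^t=\eta$, so the position in round $t$ is $y^t$.

The regret against the comparator $x^\circ$ equals $-\sum_{t\le T}\langle g^t,y^t\rangle$. The bound now follows from (B.8). ∎

### B.5 Proof of Theorem 3.2

**Smoothness.** The $t$-th summand of $G$ has height at most $\varepsilon L\rho_t\omega(\rho_t)$. It is therefore $C\varepsilon L$-Lipschitz, and its first-order Taylor remainder at distance $h$ is at most
$$C\varepsilon L\,\omega(\rho_t)\min\{h,h^2/\rho_t\}\le C\varepsilon L\,h\,\omega(h).$$
The last inequality uses that $\omega(s)$ is nondecreasing and $\omega(s)/s$ is nonincreasing.

The supports are disjoint, so any two points meet at most two of them. Hence $G$ obeys the same two bounds with doubled constants, where its linear part is the termwise derivative. For small $\varepsilon$, the map $\nu_1$ satisfies Definition 2.1, and $\|\nu_1\|_\infty\le\max_tB_t\le1$. The other maps $\nu_j$ are affine, $L_0$-Lipschitz, and bounded by $|p^1|+2L_0\le1$.

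**The trajectory.** Suppose all utilities before round $t$ were as designed. Then the clocks have position $\xi^t$ and the observer has position $y^t$. By (4.1), they receive $Ep^t$ and $Eg^t$, respectively. For $t=1$ this uses $G(0)=0=g^1$. By induction, self-play follows the design forever. Deleting the summands with $t>T$ gives a $C^\infty$ game with the same first $T$ rounds.

**The regret.** Proposition 4.4 gives
$$\mathrm{Reg}_1^T\ge c\,\frac{\eta\,n^2L^2\alpha\mu^2}{\beta^4}\sum_{t=3}^T\frac{\omega(\rho_t)^2}{N^3+t}-1 .$$
Let $T_0=N^3$. For $t\ge T_0$, we have $\rho_t\ge\eta/t$ and $N^3+t\le2t$. The sum is thus at least $\frac12(I_\omega(T)-I_\omega(T_0))$. ∎

### B.6 Proof of Corollary 3.3

Constants in this proof may depend on $n,L,\psi$. Take $\alpha=4\gamma+\mu$. For all sufficiently small $\eta$, Theorem 6.1 of SPF bounds the regret by
$$O\Big(\frac1\eta+\eta\sum_t\|\nu^{t+1}-\nu^t\|_\infty^2\Big),$$
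and their Proposition 5.7 gives $\sum_{i,t}\|x_i^{t+1}-x_i^t\|_1^2=O(\log T)$. Smoothness and the choice $\eta=(\log T)^{-1/2}$ yield the upper bound.

For the lower bound, first let $\eta\le(\log T)^{-1/2}$. Give player 1 constant utility $1$ on an action $k$ with $x^\circ[k]\le\frac12$, and $0$ elsewhere. Every round contributes nonnegative regret. By (2.1), each round $t\le\mu/(4\eta)$ contributes at least $\frac14$. The total is $\Omega(\sqrt{\log T})$.

Now let $\eta>(\log T)^{-1/2}$. The construction of Section 4 remains valid when it is designed for a value of $\alpha$ below the one the learners use. Indeed, increasing the learners' $\alpha$ only relaxes the smallness conditions, raises the floor in Lemma 4.1, and lowers the threshold in (A.3). Design it for $4\gamma+\mu$. Then $T_0$ is polylogarithmic in $T$, and the regret is $\Omega(\eta\log T)=\Omega(\sqrt{\log T})$. ∎

## C Proof of Theorem 5.1

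**A Euclidean starting point.** Put $m=n-1$. Let $x^\circ$ give mass $\frac1{24}$ to each of actions $1,\dots,6$, mass $\frac1{24m}$ to each of actions $7,\dots,12$, and the rest to action $13$. Parametrize the simplex by the first twelve coordinates $(\xi,\sigma)\in\mathbb R^6\times\mathbb R^6$ of $x-x^\circ$. All points with $|\xi|\le\frac1{24}$ and $|\sigma|\le\frac1{24m}$ are feasible.

The regularizer $\psi_0=\frac12|\xi|^2+\frac12|\sigma|^2$ is $\frac1{48}$-strongly convex in $\ell_1$. Let $E$ be the inclusion of the first six coordinates. Then $q(z)=z$ for $|z|\le\frac1{24}$, so $\psi_0$ is $(1,\frac1{24})$-responsive.

Apply Propositions 4.3 and 4.4 to $\psi_0$ with $L=1$ and $\omega\equiv1$. We obtain $p^t,\xi^t,\rho_t,g^t$, with $|g^t|\le\varepsilon m\rho_t$ and $\rho_t\le\frac1{24m}$. The function
$$F(s)=\Big(1-\frac1{24m}\Big)^m-\Big(1-\frac1{24m}-s\Big)^m$$
has $F(0)=0$ and $F'(s)\ge m/2$ for $|s|\le\frac1{24m}$. So there are $\sigma^t\in\mathbb R^6$ with $F(\sigma^t[k])=g^t[k]$ for all $k$, and $|\sigma^t|\le2\varepsilon\rho_t$.

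**The regularizer.** Define
$$\Sigma_t(\xi,\sigma)=\sigma^t\,\chi\big(|\xi-\xi^t|/\rho_t\big)\,\chi\big(|\sigma|/\rho_t\big),\qquad\Sigma=\sum_{t\ge2}\Sigma_t,$$
$$\psi=\tfrac12|\xi|^2+\tfrac12|\sigma-\Sigma(\xi,\sigma)|^2 .$$
Then $\psi-\psi_0$ is the sum of the smooth functions $\frac12|\Sigma_t|^2-\langle\sigma,\Sigma_t\rangle$, whose supports are disjoint. On the $t$-th support, $|\sigma|\le\rho_t$ and $\|D^k\Sigma_t\|\lesssim\varepsilon\rho_t^{1-k}$ for $k\le2$. Each summand thus has gradient $O(\varepsilon\rho_t)$ and Hessian $O(\varepsilon)$.

The series converges in $C^1$, and its sum has a $C\varepsilon$-Lipschitz gradient. For small $\varepsilon$, the function $\psi$ is therefore $\frac1{96}$-strongly convex in $\ell_1$ and $C$-Lipschitz on the simplex. It follows that
$$|\psi(x')-\psi(x)|^2\lesssim\|x'-x\|_1^2\lesssim D_\psi(x'\|x),$$
so $\psi$ is $\gamma_0$-IL for an absolute constant $\gamma_0$.

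**The dynamics.** For every $\xi$, the vector $\sigma=\Sigma(\xi,0)$ solves $\sigma=\Sigma(\xi,\sigma)$, because $|\sigma^t|\le\rho_t/2$. Consequently, for $|z|\le\frac1{24}$, the function $\langle z,\xi\rangle-\psi$ has maximum $\frac12|z|^2$, attained at $(z,\Sigma(z,0))$.

The maximum value and the $\xi$-coordinate of the maximizer are the same as for $\psi_0$. By induction, on the sequences $Ep^t$ and $Eg^t$, the two regularizers produce the same learning rates, positions and payoffs. Under $\psi$, a clock additionally plays $\sigma=\sigma^t$ in round $t$. This includes $t=1$, where $\sigma^1=0$.

**The game.** Write $a_j$ for the action of player $j$.

- A player $j\ge2$ who chooses $k\le5$ receives $p^1[k]+\frac14\big(\mathbb 1[a_1=k]-\frac1{24}\big)$.
- Player 1, on choosing $k\le6$, receives $\big(1-\frac1{24m}\big)^m-\mathbb 1[a_j\ne6+k\text{ for all }j\ge2]$.
- All other payoffs are zero.

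These payoffs lie in $[-1,1]$. When the observer has position $y^t$, each clock receives $Ep^t$. When all clocks play $\sigma^t$, the observer's action $k\le6$ has expected payoff $F(\sigma^t[k])=g^t[k]$. The induction and the summation in Appendix B.5 now apply unchanged. ∎

## D Proofs for Section 6

Here $\psi(x)=\log d+\sum_kx[k]\log x[k]\le\alpha$. Products, logarithms and square roots of vectors are taken coordinatewise. Write $\mathbb E_xv=\langle x,v\rangle$ and $\|v\|_x^2=\mathbb E_xv^2$, and put
$$\Lambda_x=\log x-\mathbb E_x\log x,\qquad V_x=\|\Lambda_x\|_x^2 .$$
For positive vectors of total mass at most one,
$$\sum_kx[k]\,|\log x[k]|^j\lesssim\log^jd\qquad(0\le j\le4). \tag{D.1}$$
Indeed, coordinates above $d^{-2}$ contribute at most $(2\log d)^j$. Each remaining coordinate contributes $O(\sqrt{x[k]})=O(1/d)$. In particular, $V_x\le\alpha/2$.

### D.1 Geometry of the Update

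The maximizer in (2.2) has $x=\mathrm{softmax}(\lambda r)$. The resulting objective in $\lambda$ has second derivative $-(\alpha-V_x)/\lambda^2<0$. By the implicit function theorem, $\lambda(r)$ is locally either constant or the minimum of $\eta$ and a smooth function. Also, $\nabla\Phi=\lambda x$.

Differentiate (A.1) along a line $r+sh$. For almost every $s$,
$$\dot\lambda=\lambda^2\kappa,\qquad\dot x=\lambda\,x\,(h-\mathbb E_xh+\kappa\Lambda_x),\qquad\kappa=\mathbb 1[\lambda<\eta]\,\frac{\mathbb E_x[h(1+\Lambda_x)]}{\alpha-V_x}. \tag{D.2}$$
Cauchy–Schwarz gives $|\kappa|\lesssim\|h\|_x/\sqrt\alpha$. Substitution gives $\ddot\Phi=\lambda^2\big(\mathrm{Var}_xh+\kappa^2(\alpha-V_x)\big)$. Thus
$$|\dot\lambda/\lambda|+\Big|\frac d{ds}\sqrt x\Big|\lesssim\lambda\|h\|_x,\qquad\lambda^2\mathrm{Var}_xh\le\ddot\Phi\lesssim\lambda^2\|h\|_x^2. \tag{D.3}$$
If $\|h\|_\infty\le6$, the derivative of $\lambda\|h\|_x=|\lambda\sqrt x\,h|$ is at most $C\eta$ times its value. By Gronwall's inequality, this quantity at most doubles over $s\in[0,1]$.

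For one player, let $U^t=\sum_{s<t}u^s$ and define
$$e_t=\lambda^t\|u^t-u^{t-1}\|_{x^t},\qquad m_t=\lambda^t\|u^t\|_{x^t}+e_t\le6\lambda^t,\qquad k_t=(\lambda^t/\eta)\,m_t .$$
The segments from $r^t$ to $U^t$, $U^{t+1}$ and $r^{t+1}$ have directions $-u^{t-1}$, $u^t-u^{t-1}$ and $2u^t-u^{t-1}$. On all three, the preceding bounds give
$$|\log(\lambda/\lambda^t)|+|\sqrt x-\sqrt{x^t}|\lesssim m_t. \tag{D.4}$$
In particular, $\|x^{t+1}-x^t\|_1\lesssim m_t$.

### D.2 Weighted Path Lengths

Since $\langle\nabla\Phi(r^t),u^t\rangle=0$,
$$\Phi(U^{t+1})-\Phi(U^t)=D_\Phi(U^{t+1}\|r^t)-D_\Phi(U^t\|r^t).$$
The first divergence is $O(e_t^2)$ by (D.3).

For the second, the standard deviation of a vector $v$ under $x$ is $2\|v\|_\infty$-Lipschitz in $\sqrt x$. Under $x^t$, the standard deviation of $u^{t-1}$ is at least $(m_t-2e_t)/\lambda^t$. By (D.3) and (D.4), the second divergence is at least $c\,(m_t-2e_t-C\eta m_t)_+^2$. Therefore
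$$\Phi(U^{t+1})-\Phi(U^t)\le Ce_t^2-c\,m_t^2. \tag{D.5}$$
Let $\mathcal E$ be the maximum over players of $\sum_{t\le T}e_t^2$. Summing (D.5) and choosing $\lambda=\eta$ in (2.2) gives
$$\eta\,\mathrm{Reg}^T\le\log d+C\mathcal E. \tag{D.6}$$

Let $w:(0,\eta]\to(0,1]$ be nondecreasing, with $w(s)/s^2$ nonincreasing. Put
$$W(a)=\int_0^aw\big(\eta\min\{1,e^{b/\alpha}\}\big)\,db .$$
Both $\Phi(U^t)$ and $\Phi(U^{t+1})$ lie within $4\eta$ of $\Phi(r^t)$. By (A.2), we have $w(\lambda^t)\lesssim W'\le1$ between these two values. So (D.5) implies
$$W(\Phi(U^{t+1}))-W(\Phi(U^t))\le Ce_t^2-c\,w(\lambda^t)m_t^2 .$$
The candidate $(\eta/T,x^\circ)$ in (2.2) shows that $\Phi(U^{T+1})\ge-\alpha\log T-2\eta$. Summing over $t$ therefore yields
$$\sum_{t\le T}w(\lambda^t)m_t^2\lesssim\mathcal E+1+\alpha\int_1^Tw(\eta/t)\,\frac{dt}t .$$
The choices $w(s)=(s/\eta)^2$ and $w=\omega^2$ give
$$\sum_{t\le T}k_t^2\lesssim\mathcal E+\alpha,\qquad\sum_{t\le T}\omega(\lambda^t)^2m_t^2\lesssim\mathcal E+1+\alpha I_\omega(T). \tag{D.7}$$

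### D.3 Second Differences

Write $\Delta^2v^t=v^{t+1}-2v^t+v^{t-1}$. We claim that, for $t\ge2$,
$$\|\Delta^2x^t\|_1\lesssim e_t+e_{t-1}+k_t+k_{t-1}. \tag{D.8}$$
If $\lambda^t\ge\eta/2$, this follows from the bound on first differences, because $m_t+m_{t-1}\lesssim k_t+k_{t-1}$.

Otherwise, (D.4) shows that $\lambda<\eta$ on both $[r^{t-1},r^t]$ and $[r^t,r^{t+1}]$. There (D.2) reads $\dot x=\lambda J_xh$, where $J_x$ is linear and $\|J_xh\|_1\lesssim\|h\|_x$. We also have
$$\|J_xh-J_{x'}h\|_1\lesssim\|h\|_\infty\,|\sqrt x-\sqrt{x'}|. \tag{D.9}$$
To see this, consider the maps $\sqrt x\mapsto x\log^jx$, for $j\le2$, from the positive part of the Euclidean unit ball into $\ell_1$. By differentiation, Cauchy–Schwarz and (D.1), their norms and Lipschitz constants are $O(\log^jd)$. The corresponding constants for $x\Lambda_x$, $\mathbb E_x[h(1+\Lambda_x)]$ and $(\alpha-V_x)^{-1}$ are then $O(\log d)$, $O(\|h\|_\infty\log d)$ and $O(1/\alpha)$. The product rule proves (D.9).

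Integrating $\dot x$ over the two segments and using (D.4) and (D.9), we obtain
$$\|\Delta^2x^t-\lambda^tJ_{x^t}\Delta^2r^t\|_1\lesssim\eta(k_t+k_{t-1}).$$
Here $\Delta^2r^t=2(u^t-u^{t-1})-(u^{t-1}-u^{t-2})$. By (D.4), $\lambda^t\|\Delta^2r^t\|_{x^t}\lesssim e_t+e_{t-1}+\eta k_{t-1}$. This proves (D.8).

We now restore player indices. Definition 2.1 at the profile $x^t$, together with $m_t\le6\lambda^t$, gives
$$\|\Delta^2\nu_i^t\|_\infty\lesssim L\sum_j\Big(\|\Delta^2x_j^t\|_1+\omega(\lambda_j^t)m_{j,t}+\omega(\lambda_j^{t-1})m_{j,t-1}\Big).$$
The centering term in $u_i^t$ satisfies
$$\Delta^2\langle\nu_i^t,x_i^t\rangle=\langle\Delta^2\nu_i^t,x_i^t\rangle+\langle\nu_i^t,\Delta^2x_i^t\rangle+\sum_{s=t-1}^t\langle\nu_i^{s+1}-\nu_i^s,x_i^{s+1}-x_i^s\rangle .$$
Each term of the last sum is at most $CL\sum_jm_{j,s}m_{i,s}\lesssim L\sum_j(k_{j,s}+k_{i,s})$ in absolute value, since $m_s^2\le6\eta k_s$. Minkowski's inequality, (D.7), (D.8) and $nL\ge1$ now give
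$$\Big(\sum_{t=2}^{T-1}\|\Delta^2u_i^t\|_\infty^2\Big)^{1/2}\lesssim nL\sqrt{\mathcal E+\alpha+\alpha I_\omega(T)}. \tag{D.10}$$

### D.4 Proof of Theorem 6.1

Fix a player. Put $v_t=\lambda^t\sqrt{x^t}$ and $\Delta u^t=u^t-u^{t-1}$. Then $e_t=|v_t\,\Delta u^t|$, and (D.4) gives $|v_{t+1}-v_t|\lesssim\eta k_t$. Summation by parts yields
$$\sum_{t\le T}e_t^2=\langle v_T^2\,\Delta u^T,u^T\rangle-\sum_{t<T}\langle v_t^2\,\Delta^2u^t,u^t\rangle-\sum_{t<T}\langle(v_{t+1}^2-v_t^2)\,\Delta u^{t+1},u^t\rangle .$$

The boundary term and the term $t=1$ of the first sum are $O(\eta^2)$. Each other term of that sum is at most $\eta k_t\|\Delta^2u^t\|_\infty$ in absolute value. For the second sum, write
$$v_{t+1}^2-v_t^2=2v_{t+1}(v_{t+1}-v_t)-(v_{t+1}-v_t)^2 .$$
Its terms are then $O(\eta k_te_{t+1}+\eta^2k_t^2)$. By Cauchy–Schwarz, (D.7) and (D.10),
$$\mathcal E\lesssim\eta(\mathcal E+\alpha)+\eta nL\sqrt{(\mathcal E+\alpha)\big(\mathcal E+\alpha+\alpha I_\omega(T)\big)} .$$
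Since $\eta\le\eta nL\le c$, Young's inequality absorbs the terms containing $\mathcal E$. This leaves $\mathcal E\lesssim\alpha+(\eta nL)^2\alpha I_\omega(T)$, and (D.6) completes the proof. ∎

### D.5 Proof of Corollary 6.2

The first part combines Theorems 3.2 and 6.1, because entropy has $\mu=1$ and $\beta=O(1)$.

For the second part, take $J=D\nu_i(x)$ and put $\bar h=\sum_jh_j$. By multilinearity, the Taylor remainder is at most $\min\{2\bar h,\bar h^2\}$. The players with $h_j\ge\bar h/(2n)$ contribute at least half of $\bar h$, so
$$\min\{2\bar h,\bar h^2\}\le4\sum_jh_j\min\{1,nh_j\}.$$
Every finite game is therefore $(4,\omega)$-smooth for $\omega(s)=\min\{1,(ns)^{1/3}\}$. For this modulus, $I_\omega(T)\le\frac32(n\eta)^{2/3}=O(1)$, and Theorem 6.1 applies. ∎
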